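# Minimax confidence bands for Lévy-driven moving average processes and resonance of the sampling step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the polynomial order of the narrowest honest confidence bands for the Lévy density $\nu$ of a moving average with known kernel $(1-\alpha|x|)_+^{1/\alpha}$, on compact sets away from the origin. The process is observed $n$ times with step $\Delta=T^{-\beta+o(1)}\le 1/10$, where $T=n\Delta\to\infty$. The function $x^2\nu(x)$ is $r$-Hölder with exponential tails, and a Brownian part is allowed. For fixed $\alpha<1$ the optimal width is $\max\{\Delta^{r/2},T^{-r/(2r+1)}\}$, up to a factor $T^{o(1)}$. For $\alpha=1$ it also depends on the distance from $1/\Delta$ to the nearest integer, and we find its exponent in every polynomial regime. For example, the step $1/10$ allows no polynomial rate, whereas the step $1/(10+n^{-8/(2r+11)})$ gives the optimal width $n^{-r/(2r+11)+o(1)}$.

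## 1. Introduction

A two-sided Lévy process $L$ with triplet $(\gamma,\sigma,\nu)$ generates the stationary moving averages
$$Z_t=\int_{\mathbb R}\mathcal K_\alpha(t-s)\,dL_s,\qquad \mathcal K_\alpha(x)=(1-\alpha|x|)_+^{1/\alpha},\qquad 0<\alpha\le1. \tag{1.1}$$
These kernels connect the well-balanced Ornstein–Uhlenbeck kernel $e^{-|x|}$, obtained as $\alpha\to0$, with the triangular kernel $\mathcal K_1$. We ask how accurately $\nu$ can be recovered from $Z_\Delta,\dots,Z_{n\Delta}$.

For a fixed step, Belomestny, Panov and Woerner [3] estimate $\nu$ by Mellin transforms. Belomestny, Orlova and Panov [2] use the family (1.1) with $\alpha<1$ and obtain logarithmic rates for the drift, volatility and jump intensity. Their lower-bound argument compares one-dimensional marginal laws.

Belomestny, Ivanova and Orlova [1] treat the high-frequency case for $\alpha<1$. They replace $Z$ by a limiting Lévy process and extend the bootstrap bands of Kato and Kurisu [10] to it. Their bands have width of order $(Th^3)^{-1/2}\sqrt{\log n}$, where $T=n\Delta$ and the bandwidth satisfies $h^3\gtrsim\Delta$. For $\Delta=T^{-\beta}$, balancing this width against the bias bound $h^r$ gives at best the exponent $r\min\{\beta/3,1/(2r+3)\}$. Their simulations suggest that the rates improve as $\alpha$ approaches one.

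We determine how far this exponent can be raised when the dependent observations of $Z$ themselves are used. For every fixed $\alpha<1$, the best exponent is
$$r\min\{\beta/2,\ 1/(2r+1)\}.$$
The limit $\beta/2$ comes from the Brownian part, which blurs each jump by about $\sqrt\Delta$. This effect is familiar for directly observed Lévy processes; see Neumann and Reiß [12] and Kappus and Reiß [9].

Our main result is that this limit fails at $\alpha=1$. If $1/\Delta$ is close to an integer without being equal to it, observations far apart in time combine like the two scales of a vernier and resolve intervals much shorter than $\Delta$. We find the resulting minimax exponent, with matching upper and lower bounds. In particular, smoothing by a fixed Lipschitz kernel can give a polynomially better rate than observing $L$ on the same grid. We know of no earlier result in which the minimax rate for a Lévy density depends on the step in this way.

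Some of our tools are known. Finite filters of sampled moving averages are studied in [4, 7]. Our bias correction is a Richardson extrapolation, close to the decompounding estimator of Duval [5] and the expansions of Figueroa-López and Houdré [8]. Hiding an oscillating perturbation under Gaussian noise is classical in deconvolution [6]. The new ingredients are the comb filters of Section 3.1, the sampling inequalities of Lemma 4, and a lower bound based on exchanging the roles of two jumps.

Section 2 describes the problem. Section 3 gives the construction and the theorems, and Section 4 tabulates some exponents. The proofs are in Section 5.

## 2. Set-up

Put $\rho(x)=x^2\nu(x)$. Fix $r,M>0$, the integer $p$ with $p<r\le p+1$, and a non-empty compact set $I\subset\mathbb R\setminus\{0\}$. Let $\mathcal T$ consist of the triplets with $\gamma\in\mathbb R$, $0\le\sigma\le M$ and
$$0\le\rho(x)\le Me^{-|x|/M},\qquad |\rho^{(p)}(x)-\rho^{(p)}(y)|\le M|x-y|^{r-p}.$$
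The quantities $\alpha,\Delta,r$ are known. We call $e^*$ the *minimax exponent* if the following two statements hold for every $\eta>0$.

**(U)** There are estimators with $\sup_{\mathcal T}\mathrm P\{\sup_I|\widehat\rho_n-\rho|>T^{-e^*+\eta}\}\to0$.

**(L)** For each $x_0\in I$ there are two sequences of triplets in $\mathcal T$ whose values $\rho(x_0)$ eventually differ by at least $T^{-e^*-\eta}$, while the total variation distance between the laws of $(Z_\Delta,\dots,Z_{n\Delta})$ tends to zero.

By (U), the band $\widehat\rho_n\pm T^{-e^*+\eta}$ has uniform coverage tending to one. By (L), any band with uniform asymptotic level $1-\tau>1/2$ has width at least $T^{-e^*-\eta}$ at $x_0$, with probability at least $1-2\tau-o(1)$ under those triplets.

Write
$$\ell=1/\Delta=N\pm\delta,\qquad N\in\mathbb N,\quad 0\le\delta\le1/2.$$
We measure time in steps and put $Y(f)=\int f(s/\Delta)\,dL_s$. The symbol $\|f\|$ denotes the norm in $L^2(\mathbb R)$. Let $\Lambda(\theta)=(1-|\theta|)_+$ and
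$$\Lambda^\sharp(\theta)=\frac{2\mathcal K_\alpha(\Delta\theta)-\mathcal K_\alpha(\Delta\theta-\Delta)-\mathcal K_\alpha(\Delta\theta+\Delta)}{2\Delta}.$$
A *filter* is a finite linear combination $f$ of integer translates of $\Lambda^\sharp$. It satisfies $\int f=0$, and $Y(f)$ is a linear combination of second differences of the sampled process.

A compactly supported linear spline $\varphi$ with integer knots defines the filter $\varphi^\sharp=\sum_j\varphi(j)\Lambda^\sharp(\cdot-j)$. For $\alpha=1$,
$$\varphi^\sharp=\varphi-\tfrac12\varphi(\cdot-\ell)-\tfrac12\varphi(\cdot+\ell). \tag{2.1}$$

## 3. Main results

### 3.1. Construction of confidence bands

We fix the following auxiliary functions:

- a smooth kernel $W$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,p$;
- a smooth $\chi:\mathbb R\to[0,1]$, equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$;
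- the spline $\varphi_1$ equal to one on $[-2,2]$ and zero outside $(-3,3)$;
- the spline $\varphi_2$ equal to $\theta$ on $[-3,3]$ and zero outside $(-4,4)$.

For $x\in I$ and a bandwidth $h$, we use one of three statistics $X$.

**(A) Direct statistic.** Put $X=\Theta(Y(\mathbf f))$, where
$$\mathbf f=\bigl(\varphi_1^\sharp,\ \varphi_2^\sharp,\ -2\varphi_1^\sharp(\cdot-N)\bigr),\qquad \Theta(z)=W\Bigl(\frac{z_1-x}h\Bigr)\chi\Bigl(\frac{z_2}{z_1}\Bigr)\chi\Bigl(\frac{z_3}{z_1}-1\Bigr).$$
For $\alpha<1$ we omit the last coordinate and the last factor, and adjust $W$ as described in Section 5.1.

**(B) Comb statistic.** Let $\alpha=1$, let $\delta>0$ be small, and put $J=\lceil\delta^{-3/4}\rceil$. Take a smooth $w$ equal to one on $[-3,3]$ and supported in $[-4,4]$. With $\Lambda_2(\theta)=(2-|\theta|)_+$, define
$$(f_1,f_2,f_3)=\frac1\delta\sum_j w(j/J)\,\Bigl(\Lambda^\sharp,\ \frac jJ\Lambda^\sharp,\ \Lambda_2^\sharp\Bigr)(\cdot-jN). \tag{3.1}$$
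Put $X=\Theta(Y(f_1,f_2,f_3))$, where
$$\Theta(z)=\Theta_0(z)\int_0^1\chi\Bigl(\frac{z_2}{z_1}+\frac tJ\Bigr)dt,\qquad \Theta_0(z)=W'\Bigl(\frac{z_1-x}h\Bigr)\chi\Bigl(\frac{z_3}{z_1}-1\Bigr).$$
The derivative $W'$ plays the role of the first-order inversion formula of [1, 2].

**(C) Comb statistic with confirmation.** Take a second bandwidth $b$ and put $B=b\delta^{-5/8}+\delta^{-1/4}$. Let $\mathbf f^j$ consist of (3.1) and the two further coordinates $f_4^j=\varphi_1^\sharp(\cdot-jN)$, $f_5^j=\varphi_2^\sharp(\cdot-jN)$. Put $X=\sum_{j=1}^J\Theta_j(Y(\mathbf f^j))$, where
$$\Theta_j(z)=\Theta_0(z)\,\chi\Bigl(\frac{Jz_2/z_1-j}B\Bigr)\chi\Bigl(\frac{z_4-x}b\Bigr)\chi\Bigl(\frac{z_5}b\Bigr).$$

In case (A) we average $X$ over all integer translates of the filters that the record permits. In cases (B) and (C) we use only the translates by $10i+12JNi'$, with $0\le i<\lfloor N/10\rfloor$ and $i'\in\mathbb Z$. These have disjoint supports. Their number is of order $n/J$ when $N\ge10$ and $J=o(T)$.

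Next, fix a large integer $m$. Cut the record into $m$ equal segments, separated by time gaps of length $2/\alpha$ so that they are independent. The termwise sum of the first $q$ segments is a record of (1.1) whose Lévy exponent is multiplied by $q$. Let $\overline X^{(q)}$ be the above average for this record, and set
$$\widetilde\rho(x)=\frac1{c_n(x)}\sum_{q=1}^m\frac{(-1)^{q-1}}q\binom mq\overline X^{(q)}. \tag{3.2}$$
In cases (A), (B) and (C), respectively, the factor $c_n(x)$ equals
$$\Delta hx^{-2}\!\int\!\chi,\qquad 2\Delta\delta Jh^2x^{-3}\!\int\!\chi,\qquad 2\Delta\delta Jh^2x^{-3}.$$

Finally, compute (3.2) on $\lceil\log^2T\rceil$ independent parts of the sample and take the median. We do this on a sufficiently fine net of $I$, of polynomial size in $T$. Extension by the nearest point of the net defines $\widehat\rho_n$.

### 3.2. Optimality of the confidence bands

**Assumption 1.**

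(i) $T=n\Delta\to\infty$, $\Delta\le1/10$ and $\log(1/\Delta)/\log T\to\beta\in[0,\infty)$.

(ii) If $\alpha=1$, then $\log(1/\delta)/\log T\to\kappa\in[0,\infty]$, with $\log(1/0)=\infty$.

**Discussion.** Condition (i) includes constant steps. Condition (ii) always holds along subsequences. Exact resonance, $\delta=0$, gives $\kappa=\infty$, and a step that stays away from resonance gives $\kappa=0$.

Put $u_0=\min\{\beta/2,\ 1/(2r+1)\}$.

**Theorem 1** (Resolution limit). *Under Assumption 1, for every fixed $\alpha\in(0,1)$ the minimax exponent over $\mathcal T$ is $e^*=ru_0$. Statement (L) with this exponent also holds for observations $L_\Delta,\dots,L_{n\Delta}$.*

**Theorem 2** (Resonance). *Under Assumption 1, for $\alpha=1$ the minimax exponent over $\mathcal T$ is $e^*=r(u_0+v)$, where*
$$v=\min\Bigl\{\frac\kappa8,\ \frac{\bigl(1-\kappa-\beta(r+\frac32)+\iota\bigr)_+}{2r+3}\Bigr\},\qquad \iota=\min\Bigl\{\frac\beta2,\ \frac58(4\beta-\kappa)_+\Bigr\},$$
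*and $v=0$ if $\kappa=\infty$.*

### Discussion on the choice of $\Delta$ and $h$

The gain $v$ is positive for some $\kappa$ exactly when $\beta<1/(r+1)$. Resonance therefore concerns coarser grids than those admitted in [1]. If $\Delta\to0$, any value of $\kappa$ can be obtained by a relative change of $O(\Delta)$ in the step.

For $\beta=0$, Theorem 2 gives
$$e^*=r\min\Bigl\{\frac\kappa8,\ \frac{(1-\kappa)_+}{2r+3}\Bigr\}.$$
This vanishes for every constant step. Its maximum is $r/(2r+11)$, attained at $\kappa=8/(2r+11)$.

Informally, the terms in Theorem 2 have the following origins.

- The filter $f_1$ is a comb of triangular teeth with total duration about $\Delta\delta^{1/4}$. Its Brownian noise restricts the bandwidth to $h\gtrsim\Delta^{1/2}\delta^{1/8}$.
- A fraction $\delta$ of the jumps can meet a tooth, and each is multiplied by an unknown uniform factor. Inverting this gives the variance $(T\delta h^3)^{-1}$.
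- Second differences reveal the size of the same jump to within $\sqrt\Delta$. This allows all but a fraction $\sqrt\Delta$ of the comb's responses to be discarded.
- The comb identifies the tooth only to within $\Delta^{1/2}\delta^{-5/8}$ periods, and each period contains a look-alike jump with probability about $\Delta^2$. This limits the variance reduction to $T^{-\iota}$.

Theorem 1 is not uniform in $\alpha<1$. Indeed, the estimator for $\alpha=1$ is a Lipschitz function of the second differences, with constant at most a power of $T$, and $\|\mathcal K_\alpha-\mathcal K_1\|\lesssim1-\alpha$. Hence (U) of Theorem 2 persists for $1-T^{-C}\le\alpha_n<1$ when $C$ is large.

The theorems do not identify logarithmic factors. Unlike the bands of [1], ours are conservative and have deterministic width, and we assume exponential tails in place of six moments.

## 4. Numerical illustration

The table evaluates the exponents for $r=1$; no simulation is involved. The first row refers to the limiting Lévy process of [1].

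| | $\beta=0$ | $\beta=1/10$ | $\beta=1/4$ | $\beta=1/2$ | $\beta\ge2/3$ |
|---|---|---|---|---|---|
| $\min\{\beta/3,1/5\}$ | 0 | 1/30 | 1/12 | 1/6 | 1/5 |
| fixed $\alpha<1$ | 0 | 1/20 | 1/8 | 1/4 | 1/3 |
| $\alpha=1$, best $\kappa$ | 1/13 | 7/65 | 17/104 | 1/4 | 1/3 |

## 5. Proofs

Constants in $\lesssim$ do not depend on $n$, on $x\in I$ or on the triplet. The numbers $\eta,\varepsilon>0$ are small and fixed. A term is *negligible* if it is $O(T^{-A})$, where $A$ can be made arbitrarily large by increasing $m$ or decreasing $\varepsilon$.

The rescaled jump times and sizes $(\theta,y)$ form a Poisson process $\Pi$ with intensity $\mu=\Delta\,d\theta\,\nu(y)\,dy$. We use the Mecke formula
$$\mathsf E\sum_{\omega\in\Pi}H(\omega,\Pi)=\int\mathsf EH(\omega,\Pi\cup\{\omega\})\,\mu(d\omega)$$
and its iterate for pairs of distinct points [11, Chapter 4]. By the exponential tails, jumps with $|y|>\log^2T$ have negligible total intensity on the observation interval.

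**Lemma 1.** *Let $\mathbf f$ be a vector of filters with $\Delta\|f_i\|^2\lesssim h_i^2T^{-\eta}$. Let $\Theta$ be smooth and compactly supported away from the origin, with $|\partial^{\mathbf k}\Theta|\le C_{\mathbf k}\prod_ih_i^{-k_i}$ for all multi-indices $\mathbf k$. Let $Y^{(q)}$ be the sum of $q$ independent copies of $Y(\mathbf f)$. Then*
$$\sum_{q=1}^m\frac{(-1)^{q-1}}q\binom mq\mathsf E\Theta(Y^{(q)})=\Delta\iint\Theta(y\mathbf f(\theta))\,\nu(y)\,dy\,d\theta+O(T^{-\eta m}). \tag{5.1}$$

*Proof.* Since $\int\mathbf f=0$, the vector $Y^{(q)}$ has the law at time $q$ of the centred Lévy process with generator
$$\mathcal A\Theta(z)=\Delta\int\Bigl\{\frac{\sigma^2}2\partial_{\mathbf f}^2\Theta(z)+\int\bigl[\Theta(z+y\mathbf f)-\Theta(z)-y\partial_{\mathbf f}\Theta(z)\bigr]\nu(y)\,dy\Bigr\}d\theta .$$
This operator commutes with derivatives, so Taylor's formula gives $\|\mathcal A^k\Theta\|_\infty\lesssim T^{-\eta k}$.

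Thus $q\mapsto\mathsf E\Theta(Y^{(q)})$ differs on $[0,m]$ by $O(T^{-\eta m})$ from its Taylor polynomial of degree $m$. This polynomial has no constant term. The weights in (5.1) extract its linear coefficient $\mathcal A\Theta(0)$, which is the stated integral. ∎

Call a jump *$f$-large* if $|yf(\theta)|>\varepsilon$.

**Lemma 2.** *Let $f$ be a filter with $\Delta\|f\|^2\lesssim T^{-\eta}$, and let $c>0$.*

*(i) The probability that $|Y(f)|\ge c$ and no jump is $f$-large is negligible.*

*(ii) For a Borel set $S$, the values $yf(\theta)$ of the $f$-large jumps with $\theta\in S$ have an intensity with density $\lesssim\Delta\int_Sf^2$.*

*(iii) As $h\to0$, $\mathrm P\{|Y(f)-x|\le h\}\lesssim\Delta\|f\|^2h$, up to a negligible term.*

*Proof.* Subtract the contributions of the $f$-large jumps from $Y(f)$. The remainder $Y'$ has mean and variance $O(T^{-\eta})$, and its Lévy measure is supported in $[-\varepsilon,\varepsilon]$. Hence
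$$\log\mathsf Ee^{\pm t(Y'-\mathsf EY')}\le\varepsilon^{-2}e^{t\varepsilon}\,\mathsf{Var}\,Y',\qquad t>0.$$
Taking $t=\eta\varepsilon^{-1}\log T$ gives $\mathrm P\{|Y'|\ge c\}\lesssim T^{-c\eta/(2\varepsilon)}$, which proves (i).

For (ii), note that $\nu(z/f)/|f|\lesssim f^2$ when $|z|>\varepsilon$. Statement (iii) follows from (i), (ii) and the Mecke formula. ∎

**Lemma 3.** *Let $\alpha=1$ and $\delta\to0$, and put*
$$p_i(t)=\Lambda(t/\delta)-\tfrac12\Lambda((t-i)/\delta)-\tfrac12\Lambda((t+i)/\delta),\qquad i=1,2.$$
*The filters (3.1) vanish except at points $jN+t$ with $|j|\le5J$ and $|t|\le3$. At these points,*
$$(f_1,f_2,f_3)(jN+t)=w(j/J)\bigl(p_1(t),\ \tfrac jJp_1(t),\ p_2(t)\bigr)+O(\delta^{1/2}). \tag{5.2}$$
*In particular, $\int_{-3}^3f_i^2(jN+t)\,dt\lesssim\delta$ and $\|f_i\|^2\lesssim J\delta\asymp\delta^{1/4}$. If $|j|\le2J$, the error term vanishes for $f_1$ and $f_3$, and at $jN+\delta\vartheta$ with $|\vartheta|\le1$ we have*
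$$f_1=f_3=1-|\vartheta|,\qquad Jf_2=j(1-|\vartheta|)\pm\vartheta. \tag{5.3}$$

*Proof.* Put $\delta'=\ell-N$. For $\varphi\in\{\Lambda,\Lambda_2\}$ write $\varphi_\pm=\varphi(t\pm\delta')$. By (2.1), the value of $\sum_kw_k\varphi^\sharp(\cdot-kN)$ at $jN+t$ is
$$w_j\Bigl(\varphi(t)-\frac{\varphi_++\varphi_-}2\Bigr)-\frac{w_{j+1}-2w_j+w_{j-1}}4(\varphi_++\varphi_-)-\frac{w_{j+1}-w_{j-1}}4(\varphi_+-\varphi_-).$$
The first bracket equals $\delta p_1(t)$ or $\delta p_2(t)$. For $w_k=w(k/J)$ and $w_k=(k/J)w(k/J)$, the other two terms are $O(J^{-2}+\delta/J)=O(\delta^{3/2})$.

For $|j|\le2J$ these two sequences are locally constant and locally linear, respectively. Formula (5.3) follows because $\varphi_+-\varphi_-=-2t\operatorname{sgn}\delta'$ for $|t|\le\delta$. ∎

We now prepare the lower bounds. Let $V\subset L^2(\mathbb R)$ be the span of the functions $k_j(\theta)=\mathcal K_\alpha(\Delta(\theta-j))$, $1\le j\le n$. Define $R_\theta\in V$ by $\langle f,R_\theta\rangle=f(\theta)$ for all $f\in V$.

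**Lemma 4.** *(i) If $\alpha<1$, then $\|R_\theta\|\lesssim1$.*

*(ii) If $\alpha=1$, then $\|R_\theta\|\lesssim1$ when $\operatorname{dist}(\theta,\mathbb Z)\ge\delta$, and $\|R_\theta\|\lesssim\delta^{-1/8}$ otherwise.*

*(iii) Let $\alpha=1$ and $0<\delta\le1/4$. Put $P_j=R_{j+\delta}$ and $Q_j=R_j-P_j$. For $j\in\mathbb Z$, $0\le\vartheta\le1$ and $0\le t\le1/2$,*
$$R_{j+\delta\vartheta}=P_j+(1-\vartheta)Q_j,\qquad\|R_{j+\delta+t}-P_j\|\lesssim t,\qquad\|Q_{j+N}-Q_j\|\lesssim\delta^{5/8}.$$

*Proof.* (i) On $(0,1/\alpha)$ the function $\mathcal K_\alpha''$ is a positive probability density, and
$$\widehat{\mathcal K}_\alpha(\omega)=2\omega^{-2}\int_0^{1/\alpha}(1-\cos\omega t)\,\mathcal K_\alpha''(t)\,dt.$$
By positivity and the Riemann–Lebesgue lemma, $\widehat{\mathcal K}_\alpha(\omega)\asymp(1+\omega^2)^{-1}$. For $f\in V$, the modulus $|\widehat f(\omega)|$ is therefore comparable to a $2\pi$-periodic function divided by $\Delta^2+\omega^2$. Periodisation gives
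$$\|f\|_\infty\le\int|\widehat f|\lesssim\int_{-\pi}^\pi|\widehat f|\lesssim\|f\|.$$

(ii), (iii) Take $f=\sum_jc_j(\ell-|\cdot-j|)_+\in V$ with $\|f\|=1$. It is piecewise linear with knots at the points $j$ and $j\pm\delta$. If $\delta=0$ or $\delta>1/4$, every knot is an endpoint of an interval of linearity of length at least $1/4$, so $\|f\|_\infty\lesssim1$.

Let $0<\delta\le1/4$, and let $d_j$ be the slope on $(j+\delta,j+1-\delta)$. Integrating $f^2$ over the linear pieces shows that
$$\sum_j\bigl(d_j^2+f(j-\delta)^2+f(j+\delta)^2+\delta f(j)^2\bigr)\lesssim1.$$
The changes of slope at the knots give
$$2\delta c_j=2f(j)-f(j-\delta)-f(j+\delta),\qquad d_j-d_{j-1}=c_{j-N}-2c_j+c_{j+N}.$$
Write $\nabla c_j=c_{j+N}-c_j$. Then $\|c\|_2\lesssim\delta^{-3/2}$ and $\|\nabla^2c\|_2\lesssim1$. Summation by parts gives $\|\nabla c\|_2\lesssim\delta^{-3/4}$.

Every finitely supported sequence satisfies $\|a\|_\infty^2\le2\|a\|_2\|\nabla a\|_2$. Applying this to $c$ and $\nabla c$, we obtain
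$$\|c\|_\infty\lesssim\delta^{-9/8},\qquad\|\nabla c\|_\infty\lesssim\delta^{-3/8}.$$
Finally, $\langle f,Q_j\rangle=\delta(c_{j\mp N}-d_j)$ when $\ell=N\pm\delta$. Thus $\|Q_j\|\lesssim\delta^{-1/8}$ and $\|Q_{j+N}-Q_j\|\lesssim\delta^{5/8}$. The remaining claims follow from piecewise linearity. ∎

Replacing $L$ by $-L$ if necessary, assume $x_0>0$. Let $\nu_0\ge0$ be smooth, compactly supported in $(0,\infty)$ and equal to a constant $c_0>0$ on $[x_0/2,4x_0]$. Choose $G\in C_c^\infty(-1,1)$ with $G(0)=1$ and vanishing moments of orders $0,\dots,2m$. For $h=T^{-u}$ with $u>0$, put
$$g(y)=c_1h^r\,y\,G\Bigl(\frac{y-x_0}h\Bigr),\qquad\nu_\lambda=\nu_0+\lambda g,\qquad|\lambda|\le1.$$
Let $L$ be a Brownian motion with $\sigma=M$ plus an independent compound Poisson process with Lévy density $\nu_\lambda$. If $\nu_0$ and $c_1$ are small and $n$ is large, these triplets belong to $\mathcal T$. The values of $\rho(x_0)$ at $\lambda=\pm1$ differ by $2c_1x_0^3h^r$.

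The observations have the law of $(\langle\mathbf Y,k_j\rangle)_j$, where
$$\mathbf Y=\sum_{(\theta,y)\in\Pi}yR_\theta+\sigma\sqrt\Delta\,\xi$$
and $\xi$ is an independent standard Gaussian vector in $V$. We restrict $\Pi$ to a time interval $\mathcal J$ of length $O(n)$ outside which $R_\theta=0$.

For measurable $F:V\to[-1,1]$ put $\overline F(R)=\mathsf E_\lambda F(\mathbf Y+R)$. Differentiating the Poisson likelihood and using $\int g=0$ gives
$$D:=\frac d{d\lambda}\mathsf E_\lambda F(\mathbf Y)=\int_{\mathcal J}D(\theta)\,d\theta,\qquad D(\theta)=\Delta\int g(y)\overline F(yR_\theta)\,dy.$$
To prove (L), it suffices to show for each $u>e^*/r$ that $D\to0$ uniformly in $F$ and $\lambda$.

**Lemma 5.** *We have $|D|\lesssim(Th^{2r+1})^{1/2}$ and $|D(\theta)|\lesssim\Delta\min\{1,(h\|R_\theta\|/\sqrt\Delta)^m\}$.*

*Proof.* By the Mecke formula, $D=\mathsf E[F(\mathbf Y)\sum_\Pi g(y)/\nu_\lambda(y)]$. The sum is centred and has variance $\lesssim Th^{2r+1}$. This gives the first bound.

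The likelihood ratio for a shift of the Gaussian part by $\zeta\in V$ is
$$\mathcal E(\zeta)=\exp\Bigl(\frac{\langle\zeta,\xi\rangle}{\sigma\sqrt\Delta}-\frac{\|\zeta\|^2}{2\sigma^2\Delta}\Bigr).$$
Expressing its derivatives through Hermite polynomials gives
$$\mathsf E\,\mathcal E(\zeta)^2=e^{\|\zeta\|^2/(\sigma^2\Delta)},\qquad|\partial_R^m\overline F(\zeta)|\le\mathsf E|\partial_R^m\mathcal E(\zeta)|\le\sqrt{m!}\,\Bigl(\frac{\|R\|}{\sigma\sqrt\Delta}\Bigr)^m. \tag{5.4}$$
The second bound follows from $|\overline F|\le1$, Taylor's formula at $y=x_0$ and the vanishing moments of $g$. ∎

For (U), it suffices to prove
$$\mathsf E\bigl(\widetilde\rho(x)-\rho(x)\bigr)^2\lesssim h^{2r} \tag{5.5}$$
with $h=T^{-u}$ and $u$ arbitrarily close to $e^*/r$. Indeed, shortening the record by a factor $\log^2T$ changes neither $\beta$ nor $\kappa$. By the Chebyshev and Hoeffding inequalities, the median has error $O(h^r)$ outside an event of probability $2e^{-(\log T)^2/8}$. A union bound over the net and the uniform Hölder continuity of $\rho$ then give (U). If $e^*=0$, the estimator zero suffices.

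### 5.1. Proof of Theorem 1

*Lower bound.* Let $u>u_0$. If $u>1/(2r+1)$, the first bound of Lemma 5 gives $D\to0$. Otherwise $u>\beta/2$, and Lemmas 4(i) and 5 show that $D$ is negligible. For observations of $L$, the space $V$ consists of step functions on unit intervals. Then $\|R_\theta\|\le1$, and the same argument applies.

*Upper bound.* Assume $\beta>0$ and use (A) with $h=T^{-u_0+\eta}$. The function
$$\Gamma(\theta)=\Lambda(\theta)-\Lambda^\sharp(\theta)=\tfrac12\int_{t\ne0}\Lambda(\theta-t/\Delta)\,\mathcal K_\alpha''(t)\,dt$$
is non-negative and satisfies $\sum_j\Gamma(\theta-j)=1$. It is $O(\Delta^{\min(1,1/\alpha-1)})$ uniformly and $O(\Delta)$ on bounded sets. Thus the filters $f_i=\varphi_i^\sharp$ have bounded norms, and Lemma 1 applies with $h_i=h$.

Suppose $|y|\le\log^2T$ and $\Theta(y\mathbf f(\theta))\ne0$. Then $|f_1(\theta)|\gtrsim\log^{-2}T$, so $|\theta|<3$ and $f_2/f_1=\theta/\varphi_1(\theta)+o(1)$. This forces $|\theta|\le1$, where $f_1=1+O(\Delta)$. Up to a negligible term, (5.1) therefore equals $\Delta h\int\widetilde W(t)\nu(x+ht)\,dt$, with
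$$\widetilde W(t)=\int_{-1}^1\chi(f_2/f_1)\,W\bigl(tf_1+x(f_1-1)/h\bigr)\,d\theta .$$
The map $W\mapsto\widetilde W$ is linear and known. Since $\Delta/h\to0$, the function $\widetilde W$ is supported in $[-2,2]$ and tends uniformly to $W\int\chi$.

Let $W$ range over a fixed $(p+1)$-dimensional subspace of $C_c^\infty(-1,1)$ on which the moments of orders $0,\dots,p$ are coordinates. By the above convergence, we can choose $W=W_{n,x}$ in a bounded subset so that $\widetilde W$ has moments $(\int\chi,0,\dots,0)$. The bias of (3.2) is then $O(h^r)$.

For the variance it suffices, here and below, to consider $q=1$, because the other records only change $M$. Group the translates into $O(T)$ blocks of length $O(1/\Delta)$ such that non-adjacent blocks are independent. Let $N_*$ count the indices $j$ in one block for which $Y_j=Y(f_1(\cdot-j))$ is within $h$ of $x$. Lemma 2(iii) gives $\mathsf EN_*\lesssim h$.

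Moreover $N_*\lesssim\sum_jY_j^2$, and this sum is the average of $(\sum_j\pm Y_j)^2$ over all choices of signs. Each signed sum is a centred integral of a bounded function over a bounded time interval. Hence all moments of $N_*$ are bounded, and $\mathsf EN_*^2\lesssim T^\eta h$. The variance of (3.2) is thus $\lesssim T^\eta/(Th)\le h^{2r}$, which proves (5.5). ∎

### 5.2. Proof of Theorem 2

**Step 1: upper bound when $v=0$.** Assume $\beta>0$ and use (A) with $h=T^{-u_0+\eta}$. By (2.1), the first two factors of $\Theta$ confine $\theta$ to within $1/2$ of $0$, $\ell$ or $-\ell$. The ratio of the third filter to the first is $1$, $4$ and $0$ at these places, so only the first contributes. Consequently
$$\int\Theta(y\mathbf f(\theta))\,d\theta=W\Bigl(\frac{y-x}h\Bigr)\int\chi .$$
Lemma 1 gives a bias $O(h^r)$. Each translate is independent of all but a bounded number of the others. By Lemma 2(iii), the variance is $\lesssim(Th)^{-1}\le h^{2r}$.

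**Step 2: upper bound when $v>0$ and $\iota=0$.** Whenever $v>0$, we have $0<\kappa<1$, $u_0=\beta/2$ and
$$u_0+v=\min\Bigl\{\frac\beta2+\frac\kappa8,\ \frac{1-\kappa+\iota}{2r+3}\Bigr\}. \tag{5.6}$$
Take $h=T^{-u_0-v+2\eta}$ with $2\eta<v$, and use (B). By Lemma 3 and (5.6), Lemma 1 applies with $h_i=h$.

Suppose $|y|\le\log^2T$ and $\Theta(y\mathbf f(\theta))\ne0$. Then $|f_1(\theta)|\gtrsim\log^{-2}T$. By (5.2), $\theta$ is within $\delta$ of some $jN$ or $jN\pm1$, and $f_2/f_1=j/J+o(1)$. Near $jN\pm1$ we have $f_3/f_1=o(1)$, which $\Theta_0$ excludes. The remaining factor forces $|j|\le2J$, so (5.3) applies.

For the relevant $\vartheta$, the shift $\vartheta/(J(1-|\vartheta|))$ is $o(1)$. Summing the remaining factor over $j$ therefore gives exactly $J\int\chi$. Also
$$\int_{-1}^1W'\Bigl(\frac{y(1-|\vartheta|)-x}h\Bigr)d\vartheta=\frac{2h}y\,W\Bigl(\frac{y-x}h\Bigr). \tag{5.7}$$
Hence (5.1) equals $c_n(x)(\rho(x)+O(h^r))$.

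Lemma 2(iii) gives $\mathsf EX^2\lesssim\Delta J\delta h$. The average uses of order $n/J$ independent translates, so
$$\mathsf{Var}\,\widetilde\rho(x)\lesssim\frac Jn\cdot\frac{\Delta J\delta h}{(\Delta J\delta h^2)^2}=\frac1{T\delta h^3}. \tag{5.8}$$
For $\iota=0$ this is $O(h^{2r})$ by (5.6).

**Step 3: upper bound when $v>0$ and $\iota>0$.** Keep $h$ and use (C) with $b=\sqrt\Delta\,T^\eta$ and $3\eta<\iota$. Then $h=o(b)$, $b\to0$ and $1\le B=o(J)$. Since $B/J\gtrsim b\delta^{1/8}$, Lemma 1 applies to each $\Theta_j$. The scales are $\min\{h,B/J\}$ in the first three coordinates and $b$ in the last two.

As in Step 2, only the points $\theta=j'N+\delta\vartheta$ with $|j'|\le2J$ and $|\vartheta|<1$ contribute to (5.1). There $f_1>0$, so $y$ has the sign of $x$. The filter $f_4^j$ equals $1$ for $j'=j$, equals $-1/2$ for $j'=j\pm1$, and vanishes otherwise. Thus $j'=j$, $|y-x|\le b$ and $|\vartheta|\lesssim b$.

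On this set the factors involving $z_2$ and $z_5$ equal one. The factor $\chi((y-x)/b)$ does not depend on $\vartheta$, and it equals one wherever (5.7) is non-zero. The bias is therefore again $O(h^r)$.

For the variance put $\pi_n=b+B\Delta b^2$. Since $\delta^{-1/4}\le\max\{b\delta^{-5/8},b^{-2/3}\}$,
$$\pi_n\lesssim b+\Delta b^3\delta^{-5/8}\le T^{-\iota+3\eta+o(1)}.$$
We claim that
$$\mathrm P\{\Theta_j(Y(\mathbf f^j))\ne0\}\lesssim\Delta\delta h\,\pi_n\log^2T. \tag{5.9}$$
On this event, $z=Y(\mathbf f^j)$ satisfies
$$|z_1-x|\le h,\qquad|z_2-jz_1/J|\lesssim B/J,\qquad|z_4-x|\le b,\qquad|z_5|\le b.$$
By Lemma 2(i), we may assume that there are an $f_1$-large jump and an $f_4^j$-large jump, both of size at most $\log^2T$. By the Mecke formula, it suffices to bound the intensity of such jumps, or pairs of jumps, whose contribution satisfies these constraints after an arbitrary fixed shift of $z$.

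We first note that the $f_4^j$-large jumps for which $y(f_4^j,f_5^j)(\theta)$ lies in a given square of side $2b$ have intensity
$$O(\Delta b^2). \tag{5.10}$$
Indeed, $(y,t)\mapsto y(\varphi_1(t),\varphi_2(t))$ is injective for $y\ne0$ and $|t|<3$, its Jacobian is at least $|y|$ in modulus, and $\nu$ is bounded on $\{|y|>\varepsilon\}$. There are now three cases.

1. *The two jumps coincide.* The jump lies in one of nine teeth of $f_1$, on each of which $f_4^j$ equals $1$ or $-1/2$. The constraint on $z_4$ confines $y$ to an interval of length $O(b)$. Given $y$, the constraint on $z_1$ confines $\theta$ to a set of measure $O(\delta h)$. The contribution is $O(\Delta\delta hb)$.

2. *They differ, and the first lies in the support of $(f_4^j,f_5^j)$.* Given the second jump, Lemmas 2(ii) and 3 bound the intensity of the first by $O(\Delta\delta h)$. The second has total intensity $O(\Delta)$, and $\Delta\le b$.

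3. *They differ, and the first lies outside that support.* The last two constraints then involve only the second jump, which contributes (5.10). Fix that jump. If the first lies near $j'N$ and $a=yf_1(\theta)$, then (5.2) gives
$$y(f_2-jf_1/J)(\theta)=a(j'-j)/J+O(\delta^{1/2}\log^2T).$$
For each $a$ with $|a|>\varepsilon$, at most $O(B\log^2T)$ indices $j'$ are admissible. For each $j'$, the intensity of $a$ has density $O(\Delta\delta)$, and $a$ ranges over an interval of length $2h$. The contribution is $O(\Delta\delta h\cdot B\Delta b^2\log^2T)$.

This proves (5.9).

Let $N_*$ be the number of non-zero terms of $X$. Their indices lie in an interval of length $B$, and each satisfies
$$E_j=\{|Y(f_4^j)-x|\le b,\ |Y(f_5^j)|\le b\}.$$
By Lemma 2(i) and (5.10), $\mathrm P(E_j)\lesssim\Delta b^2\lesssim1/B$. The events $E_j$ are independent within each residue class modulo 3. Hence $\mathrm P\{N_*>3k\}\le3JC^k/k!$, which is negligible for $k=\lceil\log T\rceil$.

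It follows that $\mathsf EX^2\lesssim\Delta J\delta h\,\pi_n\log^3T$. The bound (5.8) is thus multiplied by $\pi_n\log^3T$, and (5.6) gives (5.5). This completes the proof of (U).

**Step 4: reduction of the lower bound.** Let $u>u_0+v$. If $u>1/(2r+1)$, Lemma 5 gives $D\to0$. Otherwise $u>\beta/2+v$. By Lemmas 4(ii) and 5, the points at distance at least $\delta$ from $\mathbb Z$ then contribute negligibly to $D$.

The other points contribute $O(T\delta)=o(1)$ if $\kappa>1$. By the same lemmas, they contribute negligibly if $v=\kappa/8$. There remains the case
$$0<\kappa\le1,\qquad u>\beta/2,\qquad(2r+3)u>1-\kappa+\iota. \tag{5.11}$$

The reflection $\theta\mapsto n+1-\theta$ preserves $V$, so it suffices to treat the *windows* $[j,j+\delta]$. Describe a jump $(j+\delta\vartheta,y)$ in a window by $(j,y,z)$, where $z=y(1-\vartheta)$. In these coordinates its intensity is $\Delta\delta\,y^{-1}\nu_\lambda(y)\,dy\,dz$ on $0<z<y$. The windows contribute
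$$D^+=\Delta\delta\sum_j\iint_{0<z<y}\frac{g(y)}y\,\overline F(yP_j+zQ_j)\,dy\,dz.$$

Put $s=\sqrt\Delta\,T^{-\eta}$, with $\eta$ so small that $h=o(s)$. Choose bounded functions $\psi_0,\dots,\psi_{m-1}$ supported in $[1,2]$ with $\int t^{k'}\psi_k(t)\,dt=1_{\{k=k'\}}$ for $k,k'<m$. Define
$$a(y,z)=\sum_{k<m}\frac1s\psi_k\Bigl(\frac{y-x_0}s\Bigr)\int_z^\infty\frac{g(t)}t\Bigl(\frac{t-x_0}s\Bigr)^kdt,\qquad z>0.$$
By the vanishing moments of $G$, this function is supported in $\{y\in x_0+[s,2s],\ |z-x_0|\le h\}$. It satisfies
$$|a|\lesssim h^{r+1}/s,\qquad\int a(y,z)z^k\,dz=0\quad(k<m), \tag{5.12}$$
where the second property follows by integration by parts.

For each $z$, the functions $a(\cdot,z)$ and $1_{\{y>z\}}g(y)/y$ have the same moments of orders below $m$. Since $\|P_j\|\lesssim1$, Taylor's formula in $y$ and (5.4) give
$$D^+=\Delta\delta\sum_j\iint a(y,z)\,\overline F(yP_j+zQ_j)\,dy\,dz+O(T^{1-\eta m}). \tag{5.13}$$

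**Step 5: lower bound when $\kappa\le16\beta/5$.** Here $\iota=\beta/2$. On the support of $a$ we have $0<z<y$ and $\nu_\lambda(y)=c_0$. By the Mecke formula, the main term of (5.13) is $\mathsf E[F(\mathbf Y)S]$, where $S$ is the sum of $y\,a(y,z)/c_0$ over all jumps in windows.

By (5.12), $S$ is centred and
$$\mathsf ES^2\lesssim T\delta h^{2r+3}/s=T^{1-\kappa+\iota-(2r+3)u+\eta+o(1)}.$$
For small $\eta$ this tends to zero by (5.11).

**Step 6: lower bound when $\kappa>16\beta/5$.** Here $\iota=\frac58(4\beta-\kappa)_+$. We imitate the addition of one jump in a window by two operations: adding a jump just outside that window, and moving a different jump into another window.

Put $H=\lfloor s\delta^{-5/8}\rfloor$, so that $HN=o(n)$. Enlarging $\mathcal J$ slightly, partition the window indices into $O(n/H)$ progressions $\mathcal B=\{j,j+N,\dots,j+(H-1)N\}$. Lemma 4(iii) gives $\|Q_j-Q_{j'}\|\lesssim s$ for $j,j'\in\mathcal B$.

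For each $\mathcal B$ consider three disjoint sets of jumps, with indices $j,j'\in\mathcal B$:

- $\mathcal I$ consists of the jumps at $j+\delta+t$, $0<t\le s$, with size $y\in x_0+[s,2s]$;
- $\mathcal C$ consists of the jumps at $j'+\delta+t'$, $0<t'\le s$, with size $y'\in[2x_0,3x_0]$;
- $\mathcal W$ consists of the window jumps $(j',y',z)$ with $y'\in[2x_0,3x_0]$ and $|z-x_0|\le h$.

Their cardinalities are independent Poisson variables with means
$$\mu_{\mathcal I}\asymp H\Delta s^2,\qquad\mu_{\mathcal C}\asymp H\Delta s,\qquad\mu_{\mathcal W}\asymp H\Delta\delta h\le1.$$
For small $\eta$ we have $\mu_{\mathcal C}=T^{5\kappa/8-2\beta-2\eta+o(1)}\ge T^\eta$. Define
$$S_{\mathcal B}=\frac1{1+|\mathcal C|}\sum_{(j,t,y)\in\mathcal I}\ \sum_{(j',y',z)\in\mathcal W}\frac{y'a(y,z)}{c_0s}\int_0^s\mathcal E(\zeta)\,dt',$$
where
$$\zeta=y(P_j-R_{j+\delta+t})+y'(R_{j'+\delta+t'}-P_{j'})+z(Q_j-Q_{j'}).$$
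By Lemma 4(iii), $\|\zeta\|\lesssim s$.

Apply the Mecke formula to both sums. The two added jumps and the Gaussian shift $\zeta$ together change $\mathbf Y$ by $y'R_{j'+\delta+t'}+yP_j+zQ_j$. This vector does not depend on $t$, so integration over $t$ cancels the factor $1/s$. We obtain
$$\mathsf E[F(\mathbf Y)S_{\mathcal B}]=\Delta\delta\sum_{j\in\mathcal B}\iint a(y,z)\,\widetilde F(yP_j+zQ_j)\,dy\,dz,$$
where
$$\widetilde F(R)=\Delta c_0\sum_{j'\in\mathcal B}\int_0^s\!\int_{2x_0}^{3x_0}\mathsf E\frac{F(\mathbf Y+y'R_{j'+\delta+t'}+R)}{1+|\mathcal C|}\,dy'\,dt'.$$
The Mecke formula on $\mathcal C$, read in the opposite direction, gives $\widetilde F(R)=\mathsf E[F(\mathbf Y+R);\,|\mathcal C|\ge1]$. This differs from $\overline F(R)$ by at most $e^{-T^\eta}$. By (5.13),
$$D^+=\sum_{\mathcal B}\mathsf E[F(\mathbf Y)S_{\mathcal B}]+o(1).$$

Given $\xi$, the variables $S_{\mathcal B}$ are independent. Hence
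$$|D^+|\le\Bigl(\sum_{\mathcal B}\mathsf ES_{\mathcal B}^2\Bigr)^{1/2}+\sum_{\mathcal B}\mathsf E\bigl|\mathsf E[S_{\mathcal B}\mid\xi]\bigr|+o(1). \tag{5.14}$$
In the Mecke integral for $\mathsf E[S_{\mathcal B}\mid\xi]$, the variable $z$ enters only through $a(y,z)\mathcal E(\zeta)$. By (5.4), $\mathsf E|\partial_z^m\mathcal E(\zeta)|\lesssim(s/\sqrt\Delta)^m=T^{-\eta m}$. Taylor's formula in $z$ and (5.12) show that the second sum in (5.14) is negligible.

For the first sum, use $\mathsf E\,\mathcal E(\zeta)^2\lesssim1$ and $\mathsf E(1+|\mathcal C|)^{-2}\le2\mu_{\mathcal C}^{-2}$. These give
$$\mathsf ES_{\mathcal B}^2\lesssim\frac{h^{2r+2}}{s^2}\cdot\frac{\mu_{\mathcal W}(\mu_{\mathcal I}+\mu_{\mathcal I}^2)}{\mu_{\mathcal C}^2}\asymp H\Delta\delta h^{2r+3}\bigl(1+\mu_{\mathcal I}^{-1}\bigr).$$
Since $\mu_{\mathcal I}=T^{-\frac58(4\beta-\kappa)-3\eta+o(1)}$, we conclude that
$$\sum_{\mathcal B}\mathsf ES_{\mathcal B}^2\le T^{1-\kappa+\iota-(2r+3)u+3\eta+o(1)}.$$
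For small $\eta$ this tends to zero by (5.11). Thus $D\to0$ in all cases, and (L) follows. ∎
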